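\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\hT}{\hat\Theta}
\allowdisplaybreaks

\begin{document}
\title{The Privacy-Utility Trade-off of Linear Regression with Unknown Covariance is Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model fitted to user data can leak that data, and preventing the leak costs accuracy. We determine this cost for least squares under mutual-information differential privacy (MI-DP), with utility measured by the relative objective error. Suppose that each of $n$ users holds $d$ Gaussian features of unknown covariance and $k$ responses, and may leak $\eps$ nats. Over a wide range of parameters, the optimal relative error is $\exp((1+o(1))\,kd^2/(2\eps n^2))$. Previously known rates are linear in this exponent, and were attained without conditioning assumptions only when it is small. Our converse covers every mechanism, including additive noise and random projections. The matching scheme is back substitution with geometrically increasing noise. The same law holds for approximate differential privacy, up to logarithmic factors in the exponent.
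\end{abstract}

\section{Introduction}

A learner who may not see the raw data has to settle for a model that fits it less well. For linear regression, Showkatbakhsh, Karakus and Diggavi \cite{SKD} measured this loss by the relative error $\eta$, the ratio of the achieved objective to its minimum. They measured leakage by MI-DP \cite{CY}, and bounded $\eta$ for additive noise and for random projections. Their bounds depend on the singular values of the data, although $\eta$ itself is unchanged by an invertible linear map of the features. This raises a basic question: what is the best relative error that any mechanism can guarantee when the covariance of the features is unknown?

We answer it for Gaussian data, with the whole record of each user protected. With $k$ responses per user, where $k=1$ is ordinary regression, the answer depends on the single number
\begin{equation}
t:=\frac{kd^2}{2\eps n^2}. \label{eq:t}
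\end{equation}
Known results give a privacy cost of order $t$, up to logarithms, when $t$ is small. One might expect the cost to stay polynomial in $t$. We show that the optimal relative error is instead $e^{(1+o(1))t}$.

We make three contributions. First, we prove a converse with the exact constant in the exponent (Theorem~\ref{thm:conv}). The hard instances have a condition number that depends on $t$ but not on the dimension. Second, we give a mechanism that is private on all databases and attains this exponent for every covariance (Theorem~\ref{thm:ach}). Third, we transfer both bounds to $(\eps',\delta)$-differential privacy (Corollary~\ref{cor:dp}). One consequence is that tolerating a relative error of $d^{100}$, in place of a constant, saves only logarithmic factors in the number of users.

\noindent\textbf{Related work.} Under $(\eps',\delta)$-differential privacy, \cite{CWZ} proves a lower bound of order $d^2/(\eps' n)^2$ on the excess risk for well-conditioned features. Gradient methods attain this rate up to factors that depend on the condition number \cite{VTJ}. The estimators of \cite{LKO,ISSP,ABMT} remove that dependence, but need $n$ to be at least of order $d/\eps'$, which is the regime of small $t$. Gaussian projections are analyzed in \cite{Sheffet,Lev1,Lev2}, and multiple responses in \cite{Neel}. Exact asymptotics for particular algorithms appear in \cite{DTZ}. Polynomial lower bounds are known for learning the covariance \cite{Nar}, and for estimating a mean without knowing it \cite{GLSUZ}. We know of no earlier exponential lower bound for regression in this setting, and of no condition-free guarantee for large $t$.

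Several of our tools are borrowed. The converse is a fingerprinting argument \cite{BUV} in the form of a score attack \cite{Score}. The use of triangular matrices to break affine symmetry goes back to \cite{JS}. Our test matrix and its log-determinant potential come from online regression \cite{Vovk,AW}. The mechanism uses a test of the distance to well-behaved databases \cite{DL,BGSUZ}, Lipschitz extension \cite{KNRS}, and per-user budgets \cite{FZ}.

\noindent\textbf{Paper organization.} Section II sets up the problem and Section III states the results. Section IV proves the two theorems from lemmas, and Section V evaluates the formula. The appendices complete the proofs.

\section{Formulation and Background}

A database $D=(X,Y)$ has $X\in\R^{n\times d}$ and $Y\in\R^{n\times k}$. Its $i$-th row $D_i$ is the record of user $i$, and $D^{-i}$ denotes the other records. The objective is
\[
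g(\Theta):=\|X\Theta-Y\|_F^2,\qquad \Theta\in\R^{d\times k},
\]
with minimizer $\Theta^\star$. A mechanism maps $D$ to a random $\hT$, and its relative error is $\eta:=g(\hT)/g(\Theta^\star)$. Releasing transformed data and then training on it is a special case.

\begin{definition}[MI-DP \cite{CY}]
A mechanism is $\eps$-MI-DP if $I(D_i;\hT\mid D^{-i})\le\eps$ nats for every $i$ and every distribution of $D$.
\end{definition}

In \cite{SKD} the protected unit is one entry of $X$. Protecting a record is a stronger requirement. Our mechanism therefore satisfies both, while our converse concerns records only.

\begin{definition}[Differential privacy \cite{DR}]
A mechanism is $(\eps',\delta)$-DP if $\Pr_D(\hT\in S)\le e^{\eps'}\Pr_{D'}(\hT\in S)+\delta$ for all events $S$ and all $D,D'$ differing in one record.
\end{definition}

\begin{definition}[Optimal relative error]
In a \emph{Gaussian model} the records $(x,y)$ are i.i.d., with $x\sim\mathcal N(0,\Sigma)$ and $y\mid x\sim\mathcal N(\Theta_0^Tx,\sigma_0^2I_k)$, where $\Sigma\succ0$ and $\sigma_0>0$. Let $\eta^\star$ be the infimum of all $\eta_0$ such that some $\eps$-MI-DP mechanism has $\Pr(\eta\le\eta_0)\ge1-1/n$ under every Gaussian model.
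\end{definition}

\begin{proposition}[See \cite{Ver,BLM,LM}]\label{prop:g}
Let $x>0$.
\begin{enumerate}
\item An $n\times p$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt p$. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt p+x$ of $\sqrt n$.
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
\item For standard Gaussian $\xi$ and $v\ge0$, with probability at least $1-e^{-x}$ we have $\sum_jv_j\xi_j^2\le\|v\|_1+2\|v\|_2\sqrt x+2\|v\|_\infty x$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\kappa$ for the condition number, and $L:=\ln n$. The number of records in which $D$ and $D'$ differ is $H(D,D')$. The letter $C$ denotes a sufficiently large absolute constant, which may vary between statements.

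\section{Privacy-Utility Trade-off}

\subsection{Arbitrary Mechanisms}

\begin{theorem}[Converse]\label{thm:conv}
Let $0<\gamma\le1/10$, and suppose that
\[
t\ge\gamma,\qquad n\ge Cd/\gamma^4,\qquad d\ge Ck(1+t)/\gamma^3 .
\]
For every $\eps$-MI-DP mechanism and every $\alpha\in[0,1]$, there is a Gaussian model under which
\[
\Pr\big(\eta\le e^{\alpha t}\big)\le\alpha+\gamma .
\]
This model has $\sigma_0=1$, $\|\Theta_0\|\le1$ and $\ln\kappa(\Sigma)\le C\frac{1+t}{\gamma}\ln\frac{1+t}{\gamma}$.
\end{theorem}

\subsection{Noisy Back Substitution}

Write $X=ZU$, where $Z^TZ=nI$ and $U$ is upper triangular with positive diagonal. For a parameter $\tau>0$, put
\[
\sigma^2:=\frac{g(\Theta^\star)}{nk},\quad w_j:=(1+\tau)^{d-j},\quad h_j:=\frac{\sigma\sqrt{w_j}}{U_{jj}} .
\]
The rows of $\hT$ are released in the order $j=d,\dots,1$. At step $j$, let $\Theta^{(j)}$ minimize $g$ among matrices that agree with the rows already released, and let $f_j$ be its $j$-th row. We release
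\begin{equation}
\hT_j:=f_j+\sqrt\tau\,h_j\,\xi_j,\qquad \xi_j\sim\mathcal N(0,I_k).\label{eq:nbs}
\end{equation}
Row $j$ of $U(\hT-\Theta^\star)$ equals $U_{jj}(\hT_j-f_j)$. Hence
\begin{equation}
\eta=1+\frac\tau k\sum_{j=1}^dw_j\|\xi_j\|^2,\qquad \E\,\eta=(1+\tau)^d.\label{eq:eta}
\end{equation}
In Section IV we extend this rule to atypical databases, and show that $\tau\approx t/d$ suffices for privacy.

\begin{theorem}[Privacy-Utility for Back Substitution]\label{thm:ach}
Let $0<\gamma\le1/10$ and $P:=(L/\gamma)^C$, and suppose that
\[
k\le d,\qquad d\ge P(1+t),\qquad n\ge Pd\sqrt{1+t/k}.
\]
There is an $\eps$-MI-DP mechanism that, under every Gaussian model, has $\ln\eta\le CtL^2$ with probability at least $1-1/n$. If also $k\max\{1,t\}\ge P$, the bound improves to
\[
\ln\eta\le(1+\gamma)\,t .
\]
\end{theorem}

Taking $\gamma=1/L$ and $\alpha=1-2\gamma$ gives the optimal trade-off.

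\begin{corollary}\label{cor:main}
Let $n$ be large and $t\ge1/L$. Suppose that each of $k(1+t)$, $d/(k(1+t))$ and $n/(d\sqrt{1+t/k})$ is at least $L^C$. Then
\[
\Big(1-\frac2L\Big)\frac{kd^2}{2\eps n^2}\le\ln\eta^\star\le\Big(1+\frac1L\Big)\frac{kd^2}{2\eps n^2}.
\]
\end{corollary}

\begin{corollary}\label{cor:dp}
Let $0<\eps'\le1$, $0<\delta\le(\eps'/3d)^2$, $\gamma=1/10$ and $s:=kd^2/(\eps'n)^2$.
\begin{enumerate}
\item Suppose that the conditions of Theorem~\ref{thm:conv} hold with $t=s/16$. Then every $(\eps',\delta)$-DP mechanism has $\Pr(\ln\eta>s/64)\ge1/3$ under some Gaussian model.
\item Suppose that the displayed conditions of Theorem~\ref{thm:ach} hold with $t=Cs\ln^2(1/\delta)$. Then some $(\eps',\delta)$-DP mechanism has $\ln\eta=O(sL^2\ln^2(1/\delta))$ with probability at least $1-1/n$ under every Gaussian model.
\end{enumerate}
\end{corollary}

\begin{remark}
An informal calculation explains the increasing noise. A typical record has leverage $\ell\approx d/n$. One Gaussian vector with covariance proportional to $X^TX$ or to its inverse leaks about $\ell^2/4$ nats about that record, whatever the scale of the vector. This is leakage through a non-coherent channel, as considered in \cite{SKD}. A noiseless Gaussian projection needs at least $d$ such vectors, so it fits the budget only for $t\lesssim2k/d$. Output noise shaped like $(X^TX)^{-1}$ needs $k$ of them, so it fits only for $t\lesssim2$. In \eqref{eq:nbs}, the larger noise at later steps hides how those steps compensate for the earlier noise.
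\end{remark}

\begin{remark}
Two points remain open. When $k$ and $t$ are both bounded, our bounds on $\ln\eta^\star$ differ by a factor $O(L^2)$. Also, \eqref{eq:nbs} takes polynomial time, but we have no efficient implementation of its extension to all databases.
\end{remark}

\section{Proof Outlines}

\subsection{Theorem 1}

We construct a prior on models, and a statistic that correlates the output with one record. Privacy bounds its mean from above, and integration by parts bounds it from below.

Put $p:=d+k\le2d$ and $B:=\lceil1000(1+t)/\gamma\rceil\le d$. Split $\{1,\dots,d\}$ into $B$ consecutive blocks of size $\lfloor d/B\rfloor$ or $\lceil d/B\rceil$. Let $\{d+1,\dots,p\}$ be block $B+1$. Write $j\prec l$ if the block of $j$ precedes that of $l$. Let $\Gamma\in\R^{p\times p}$ have independent $\mathcal N(0,1)$ entries at the positions $j\prec l$, and zeros elsewhere. Define
\[
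V:=I+\Gamma/(6\sqrt p),\qquad M:=\Lambda V,\qquad D:=GM .
\]
Here $\Lambda$ is diagonal and equals $(B+1)^{B+1-\beta}$ on block $\beta$, and $G$ is an independent $n\times p$ standard Gaussian matrix with rows $G_i^T$.

Partition $M$ and $V$ according to $p=d+k$. Given $\Gamma$, the data follow a Gaussian model with $\Sigma=M_{11}^TM_{11}$, $\Theta_0=V_{11}^{-1}V_{12}$ and $\sigma_0=1$. Since $\Gamma$ is a conditional expectation of a full Gaussian matrix, $\E\|\Gamma\|\le2\sqrt p$. So $\|\Gamma\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$. On this event $\|\Theta_0\|\le1$ and $\kappa(\Sigma)\le9(B+1)^{2B}$.

Consider the whitened error
\[
W:=M\begin{bmatrix}\hT\\-I_k\end{bmatrix},
\]
whose row blocks are $W_1,\dots,W_B$ and $W_{B+1}=-I_k$. Put
\[
C_\beta:=\sum_{\beta'\ge\beta}W_{\beta'}^TW_{\beta'},\qquad\Psi:=\ln\det(W^TW).
\]
Let $A=A(W)$ be the $p\times p$ matrix with blocks $W_\beta C_\beta^{-1}W_{\beta'}^T$ for $\beta<\beta'$, and zeros elsewhere. For $j\prec l$, let $\partial_{jl}$ be the derivative at $s=0$ along $W\mapsto(I+sE_{jl})W$, where $E_{jl}$ is a matrix unit. Appendix~\ref{app:A} proves the following deterministic facts.

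\begin{lemma}\label{lem:A}
For every $W$ whose last block is $-I_k$:
\begin{enumerate}
\item[(a)] $\|A\|_F^2\le\Psi$ and $A+A^T\succeq-I$;
\item[(b)] $|\langle A,N\rangle|\le(\Psi+k)\|N\|$ whenever $N$ is supported on the positions $j\prec l$;
\item[(c)] $\sum_{j\prec l}A_{jl}\,\partial_{jl}\Psi\le\Psi+k$;
\item[(d)] $\sum_{j\prec l}\partial_{jl}A_{jl}\ge dk-(d/B+k+2)\Psi$.
\end{enumerate}
\end{lemma}

Put $\lambda:=(\alpha+\gamma/5)t$. Choose a smooth nonincreasing $\chi$ that equals $1$ up to $k(\lambda-\gamma t/10)$, vanishes from $k\lambda$ on, and has $|\chi'|\le20/(\gamma kt)$. Define
\[
\tilde A:=\chi(\Psi)A,\qquad q:=\E\,\chi(\Psi),\qquad\Xi_i:=-G_i^T\tilde AG_i .
\]

\begin{lemma}[Privacy]\label{lem:up}
$\E\,\Xi_i\le\eps+\sqrt{2\eps qk\lambda}$.
\end{lemma}
\begin{proof}
Given $\Gamma$, the records are independent, so $I(G_i;\hT\mid\Gamma)\le I(D_i;\hT\mid D^{-i},\Gamma)\le\eps$. The eigenvalues $\nu$ of $-(\tilde A+\tilde A^T)/2$ sum to zero, are at most $1/2$, and satisfy $\sum\nu^2=\|\tilde A\|_F^2/2$. For an independent standard Gaussian $z$ and $0<s<1$,
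\[
\ln\E_ze^{-sz^T\tilde Az}=\sum_\nu\Big(\!-\tfrac12\ln(1-2s\nu)-s\nu\Big)\le\frac{s^2\|\tilde A\|_F^2}{2(1-s)} .
\]
Apply the Donsker--Varadhan inequality, given $\Gamma$, to $s\Xi_i$ minus the right side. Since $\E\|\tilde A\|_F^2\le qk\lambda$, we obtain $\E\,\Xi_i\le\eps/s+sqk\lambda/(2(1-s))$. Now optimize over $s$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:low}
Every mechanism, private or not, satisfies $\sum_i\E\,\Xi_i\ge dk(q-\gamma/5)$.
\end{lemma}
\begin{proof}
Fix $j\prec l$. Write $\E\tilde A_{jl}$ as an integral over $(\Gamma,D,\hT)$, and substitute $(I+sE_{jl})M$ for $M$ while keeping $D$ and $\hT$ fixed. This adds $6\sqrt p\,s\,\Lambda_{ll}/\Lambda_{jj}$ times row $l$ of $V$ to row $j$ of $\Gamma$. It is a volume-preserving change of the free entries of $\Gamma$, so the integral does not depend on $s$.

At $s=0$, the log-likelihood of $D$ has derivative $\sum_iG_{ij}G_{il}$, and the log-prior has derivative
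\[
N_{jl}:=-6\sqrt p\,(\Lambda_{ll}/\Lambda_{jj})(\Gamma V^T)_{jl}.
\]
The function $\tilde A$ is smooth and compactly supported in $W$. The densities have Gaussian tails in $(\Gamma,G)$, uniformly for small $s$. We may therefore differentiate under the integral. Summing over $j\prec l$ gives
\begin{equation}
\sum_i\E\,\Xi_i=\E\sum_{j\prec l}\partial_{jl}\tilde A_{jl}+\E\langle\tilde A,N\rangle.\label{eq:stein}
\end{equation}
The $r$-th block superdiagonal of $N$ has norm at most $6\sqrt p\,(B+1)^{-r}\|\Gamma V^T\|$. From $\E\|\Gamma\|^2\le4p+1$ we get $\E\|\Gamma V^T\|\le3\sqrt p$, and hence $\E\|N\|\le18p/B$. By Lemma~\ref{lem:A}, the right side of \eqref{eq:stein}, divided by $dk$, is at least
\[
q-\frac\lambda B-\frac{(k+2)\lambda}d-\frac{20(\lambda+1)}{\gamma tdk}-\frac{36(\lambda+1)}B .
\]
The two terms containing $B$ total at most $\gamma/10$. The other two are $O(\gamma/C)$ by the hypotheses.
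\end{proof}

Combining the two lemmas with \eqref{eq:t} yields
\[
q-\frac\gamma5\le\frac d{2nt}+\sqrt{\frac{q\lambda}t}\le\frac\gamma{20}+\frac{q+\alpha+\gamma/5}2 ,
\]
so $q\le\alpha+0.7\gamma$.

It remains to relate $\Psi$ to $\eta$. The arithmetic-geometric mean inequality gives $g(\hT)=\|GW\|_F^2\ge\sigma_{\min}^2(G)\,ke^{\Psi/k}$. Also $g(\Theta^\star)\le g(\Theta_0)\le k\|G\|^2$. With probability at least $1-2e^{-p/2}$ we thus have
\[
\Psi/k\le\ln\eta+9\sqrt{p/n}\le\ln\eta+\gamma t/10 .
\]
Hence $\Pr(\eta\le e^{\alpha t})\le q+2e^{-p/2}$ on average over $\Gamma$. For some $\Gamma$ with $\|\Gamma\|\le3\sqrt p$, this probability is at most $q+6e^{-p/2}\le q+0.3\gamma$. This proves Theorem~\ref{thm:conv}. \hfill$\square$

\subsection{Theorem 2}

We first extend \eqref{eq:nbs} to all databases, and then prove privacy and utility. Put
\[
b:=C_0\sqrt L,\quad m:=\Big\lceil\frac{17L}{\sqrt{\gamma\min\{\eps,1\}}}\Big\rceil,\quad\tau:=\frac{e^{12\gamma}Q}{2\eps n^2},
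\]
where $C_0$ is a large absolute constant. The per-user budget is $Q:=b^4dk$ for the first claim and $Q:=(1+\gamma)dk$ for the second. In both cases $t\le d\tau\le4b^4t$.

\emph{The mechanism.} Fix the rows released before step $j$. A superscript $a$ marks a quantity of Section III-B computed from the database $a$. For any record $\omega=(x,y)$ and any $l\ge j$, let
\[
z^a(\omega):=(U^a)^{-T}x,\qquad e_l^a(\omega):=\frac{y-(\Theta^{(l),a})^Tx}{\sigma^a\sqrt{w_l}} .
\]
Call $a$ \emph{admissible at step $j$} if its features have full column rank, $\sigma^a>0$, and the following conditions hold.
\begin{enumerate}
\item[(A1)] Every set $T$ of at most $4m$ rows has $\|Z^a_T\|^2\le b^2(d+m)$.
\item[(A2)] For all $i$ and all $l\ge j$, the entries of $z^a(a_i)$ and $e^a_l(a_i)$ lie in $[-b,b]$.
\item[(A3)] For all $i$, $\sum_{l\ge j}z^a_l(a_i)^2\|e^a_l(a_i)\|^2\le Q$.
\end{enumerate}
A database that is admissible at one step was admissible at all earlier steps.

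Let $[\cdot]$ clip each entry to $[-b,b]$. Let $\varphi$ equal $1$ on $[0,1]$, vanish from $1+\gamma$ on, and be linear in between. The truncated influence $\psi^a_j(\omega)\in\R^k$ is defined by
\[
u^a_l:=\varphi\Big(\frac{\|z^a\|}{b\sqrt d}\Big)[z^a_l]\,[e^a_l],\qquad
\psi^a_j:=\varphi\Big(\frac1Q\sum_{l\ge j}\|u^a_l\|^2\Big)u^a_j .
\]
It vanishes for the zero record, and every record satisfies
\begin{equation}
\sum_{l\ge j}\|\psi^a_l(\omega)\|^2\le(1+\gamma)Q.\label{eq:cap}
\end{equation}
The records of an admissible $a$ are not truncated, so the normal equations give $\sum_i\psi^a_j(a_i)=0$. We linearize $f_j$ around $a$ by setting
\[
F^a_j(D):=f^a_j+\frac{h^a_j}n\sum_i\psi^a_j(D_i).
\]
Appendix~\ref{app:B} shows that the choice of $a$ hardly matters.

\begin{lemma}[Stability]\label{lem:stab}
We have $b^2m/n\le\gamma/100$. Let $a,a'$ be admissible at step $j$, and let $a$, $a'$ and $D$ agree outside a set $T$ of at most $4m$ rows. Then
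\begin{enumerate}
\item[(a)] $|\ln(h^a_j/h^{a'}_j)|\le4b^2|T|/n$;
\item[(b)] $\|\psi^a_j(\omega)-\psi^{a'}_j(\omega)\|_\infty\le\gamma$ for every record $\omega$;
\item[(c)] $\|F^a_j(D)-F^{a'}_j(D)\|_\infty\le\gamma h^a_j|T|/(10n)$.
\end{enumerate}
\end{lemma}

Let $H_j(D)$ be the distance from $D$ to the databases admissible at step $j$, or $\infty$ if there are none. At step $j$ the mechanism halts, and returns $\hT=0$, with probability $\pi(H_j(D))$, where
\[
\pi(H):=\exp\big(-3L(1-H/m)_+^2\big).
\]
If it does not halt, then $H_j(D)\le m-1$. It then draws $\hT_j\sim\mathcal N(\bar f_j(D),\tau\bar h_j(D)^2I_k)$, where
\begin{align*}
\bar f_j(D)&:=\sup_a\big\{F^a_j(D)-\gamma h^a_jH(D,a)/n\big\},\\
\bar h_j(D)&:=\sup_a\,h^a_j\exp\big(-9b^2H(D,a)/n\big).
\end{align*}
The suprema are taken coordinatewise, over admissible $a$ with $H(D,a)\le3m$. They are finite by Lemma~\ref{lem:stab}, and measurable because they are semialgebraic. If $D$ is itself admissible, the lemma shows that both are attained at $a=D$. The step is then exactly \eqref{eq:nbs}.

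\begin{lemma}[Privacy]\label{lem:priv}
This mechanism is $\eps$-MI-DP.
\end{lemma}
\begin{proof}
Fix $i$ and $D^{-i}$. Let $D^0$ be $D$ with record $i$ set to zero, and let $H^-_j$ be the distance to admissibility when row $i$ is not counted. Define a reference process that halts with probability $\pi(H_j^-)$, and otherwise uses the Gaussian parameters of $D^0$. It does not depend on $D_i$. It therefore suffices to show that, for every $D_i$, the KL divergence of the true transcript from the reference is at most $\eps$. We use the chain rule.

First consider the halting decisions. We have $H_j(D)\in\{H^-_j,H^-_j+1\}$. Let $\pi_0\le\pi_1$ be the two corresponding probabilities. If $H_j^-\ge m$, both equal $1$. Otherwise put $v:=1-H^-_j/m$. Then $\pi_1-\pi_0\le12Lv\pi_0/m$ and $1-\pi_0\ge v^2/2$. The divergence of this decision is at most
\[
\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{288L^2}{m^2}\,\pi(H_j(D)).
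\]
The expected sum of $\pi(H_j(D))$ over the steps reached is the probability of halting, which is at most $1$. These decisions thus cost at most $\gamma\eps$ in total.

Next consider the Gaussian steps along any one transcript. At the last step executed, some admissible $a^*$ lies within distance $m$ of both $D$ and $D^0$. This $a^*$ is admissible at every executed step. By Lemma~\ref{lem:stab}(a) and (c), a candidate at distance exactly $3m$ loses to $a^*$ in both suprema. Every other candidate for $D$ is also a candidate for $D^0$, and conversely. It follows that
\begin{equation}
|\ln\bar h_j(D)-\ln\bar h_j(D^0)|\le9b^2/n,\label{eq:scale}
\end{equation}
and, coordinatewise,
\begin{align*}
|\bar f_j(D)-\bar f_j(D^0)|&\le\sup_a\frac{h^a_j}n\big(|\psi^a_j(D_i)|+\gamma\big)\\
&\le(1+\gamma)\frac{\bar h_j(D^0)}n\big(|\psi^{a^*}_j(D_i)|+2\gamma\big).
\end{align*}
Now use \eqref{eq:cap} for $a^*$, together with $Q\ge dk$:
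\begin{align}
\sum_j\frac{\|\bar f_j(D)-\bar f_j(D^0)\|^2}{2\tau\bar h_j(D^0)^2}
&\le\frac{(1+\gamma)^2(1+3\gamma)^2Q}{2\tau n^2}\nonumber\\
&\le(1-2\gamma)\eps.\label{eq:shift}
\end{align}
By \eqref{eq:scale}, the changes of variance add at most $2dk(9b^2/n)^2$. This is at most $\gamma\eps$ because $d\ge Pt$. The three contributions sum to at most $\eps$.
\end{proof}

The last lemma is proved in Appendix~\ref{app:C}.

\begin{lemma}[Utility]\label{lem:util}
Run \eqref{eq:nbs} on data from any Gaussian model. With probability at least $1-1/(2n)$, the database is admissible at every step and $\ln\eta\le(1+\gamma)d\tau$.
\end{lemma}

Couple the mechanism with \eqref{eq:nbs} through the same $\xi_j$. On the event of Lemma~\ref{lem:util} they agree unless the mechanism halts, which has probability at most $d/n^3$. The two choices of $Q$ give $\ln\eta\le CtL^2$ and $\ln\eta\le e^{14\gamma}t$. Replacing $\gamma$ by $\gamma/30$ proves Theorem~\ref{thm:ach}. \hfill$\square$

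\section{Numerical Examples}

These examples evaluate Corollary~\ref{cor:main} as $d\to\infty$. They are not simulations.

\subsection{One Response}
Take $k=1$, $n=d^{3/2}$ and $\eps=d^{-3/2}/2$. Then $t=\sqrt d$. Extrapolating the linear rate would predict a relative error of order $\sqrt d$, whereas the optimum is $\exp((1+o(1))\sqrt d)$.

\subsection{Constant Privacy Level}
Take $\eps=1/2$, $n=d^{6/5}$ and $k=\lceil d^{2/5}\ln2\rceil$. Then $\eta^\star\to2$. With half as many users the limit is $16$, and with a quarter as many it is $65536$. In general, within the range of the corollary, relative error $\eta$ takes
\[
n=(1+o(1))\,d\sqrt{\frac{k}{2\eps\ln\eta}}
\]
users.

\appendices

\section{The Test Matrix}\label{app:A}

We prove Lemma~\ref{lem:A}. Fix a block $\beta\le B$, of size $d_\beta\le d/B+1$. Let $W_{>\beta}$ consist of the later blocks, and put
\[
u:=W_\beta C_{\beta+1}^{-1/2},\quad O:=W_{>\beta}C_{\beta+1}^{-1/2},\quad R:=(I+u^Tu)^{-1}.
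\]
Then $O^TO=I_k$, and the nonzero part of block row $\beta$ of $A$ is $uRO^T$. Since $x/(1+x)^2\le x/(1+x)\le\ln(1+x)$ for $x\ge0$,
\begin{equation}
\|uR\|_F^2\le\tr(I-R)\le\ln\det C_\beta-\ln\det C_{\beta+1}.\label{eq:tel}
\end{equation}
Summing over $\beta$ gives $\|A\|_F^2\le\Psi$.

Let $\Delta$ be block diagonal with blocks $W_\beta C_\beta^{-1}W_\beta^T$. These equal $uRu^T$ for $\beta\le B$ and $I_k$ for $\beta=B+1$. Hence $0\preceq\Delta\preceq I$, and $\tr\Delta\le\Psi+k$ by \eqref{eq:tel}. Let $W_{\ge\beta}$ be $W$ with the blocks before $\beta$ set to zero, and put $C_0^{-1}:=0$. Comparing blocks shows that
\[
J:=A+A^T+\Delta=\sum_{\beta=1}^{B+1}W_{\ge\beta}\big(C_\beta^{-1}-C_{\beta-1}^{-1}\big)W_{\ge\beta}^T\succeq0 .
\]
This completes (a). For (b), use $|\langle A,N\rangle|=|\langle J,N\rangle|\le\|N\|\tr J$. For (c), note that $\partial_{jl}\Psi=2\Pi_{jl}$, where $\Pi$ is the orthogonal projection onto the column space of $W$. The sum in (c) is therefore $\langle A+A^T,\Pi\rangle\le\langle J,\Pi\rangle\le\tr J$.

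For (d), let $j$ lie in block $\beta$. The derivative $\partial_{jl}$ leaves $O$ fixed and moves row $j$ of $u$ in the direction of row $l$ of $O$. Since $O^TO=I_k$, the contribution of block $\beta$ is the Euclidean divergence of $u\mapsto uR$. The differential of this map is $\dot uR-uR(\dot u^Tu+u^T\dot u)R$. Its divergence is thus
\begin{multline*}
d_\beta\tr R-\tr R\,\tr(I-R)-\|uR\|_F^2\\
\ge d_\beta k-(d_\beta+k+1)\tr(I-R).
\end{multline*}
Sum over $\beta$ and apply \eqref{eq:tel}. \hfill$\square$

\section{Stability of Admissible Databases}\label{app:B}

We prove Lemma~\ref{lem:stab}. Put
\[
\vartheta:=\frac{d+m}n+\frac{\sqrt{dm(d+m)}}n ,
\]
and let $\tilde O(\cdot)$ hide fixed powers of $L/\gamma$. Since $\eps^{-1/2}=(n/d)\sqrt{2t/k}$, the hypotheses make both $d^2m/n^2$ and $dm^2/n^2$ of size $\tilde O(1/P)$. Hence $\vartheta=\tilde O(P^{-1/2})$. When the exponent in $P$ is large enough, each quantity $\tilde O(\vartheta)$ below is at most $\gamma/100$. This includes $b^2m/n$ and $\zeta:=b^2(d+m)/n$.

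We compare both $a$ and $a'$ with the database $a^\circ$ formed by the rows outside $T$. Let $\tilde Z$ consist of some initial columns of $Z^a$, and let $\rho$ be the residual of a regression on $\tilde Z$. Deleting the rows $T$ changes the coefficients by
\begin{equation}
v=-(nI-\tilde Z_T^T\tilde Z_T)^{-1}\tilde Z_T^T\rho_T,\qquad\|v\|\le2\sqrt{\zeta/n}\,\|\rho_T\|,\label{eq:del}
\end{equation}
where the bound uses (A1). It lowers the residual sum of squares by $\|\rho_T\|^2-\rho_T^T\tilde Z_Tv\in[0,2\|\rho_T\|^2]$.

\emph{Part (a).} Apply this to feature $l$ regressed on the earlier features, and to the responses regressed on all features. The residual sums of squares are $nU_{ll}^2$ and $nk\sigma^2$. By (A2), passing from $a$ or $a'$ to $a^\circ$ multiplies each of them by a factor in $[1-2b^2|T|/n,\,1]$. So $\ln U_{ll}$ and $\ln\sigma$ each differ by at most $2b^2|T|/n$ between $a$ and $a'$.

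\emph{Part (b).} By (A1), the Gram matrices of the features of $a$ and $a'$ are within a factor $1-\zeta$ of each other in the semidefinite order. Hence so are $\|z^a(\omega)\|^2$ and $\|z^{a'}(\omega)\|^2$. If $\|z^a(\omega)\|>2b\sqrt d$, both influences vanish. We may therefore assume that both norms are at most $3b\sqrt d$.

The number $U^a_{ll}z^a_l(\omega)$ is the residual of $\omega$ in the regression of feature $l$ on the earlier features. For $l\ge j$, each entry of $\sigma^a\sqrt{w_l}\,e^a_l(\omega)$ is also a residual of $\omega$. Its regressors are the first $l$ features, and its response has the contribution of the released rows subtracted. By \eqref{eq:del} and (A2), passing to $a^\circ$ changes each of these residuals by at most
\[
3b\sqrt d\cdot2\sqrt{\zeta/n}\cdot b\sqrt{4m}=\tilde O(\vartheta)
\]
times its normalizing factor. The same holds for $a'$, and the normalizing factors for $a$ and $a'$ have ratio $1+\tilde O(\vartheta)$.

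The clipped entries therefore differ by $\tilde O(\vartheta)$. As $\varphi$ is $(1/\gamma)$-Lipschitz, we get $\|u^a_l-u^{a'}_l\|_\infty=\tilde O(\vartheta)$. The entries of $u_l$ are at most $b^2$ in size, and $Q\ge dk$. So the sums $Q^{-1}\sum_l\|u_l\|^2$ also differ by $\tilde O(\vartheta)$, and
\begin{equation}
\|\psi^a_j(\omega)-\psi^{a'}_j(\omega)\|_\infty=\tilde O(\vartheta).\label{eq:psi}
\end{equation}

\emph{Part (c).} Apply \eqref{eq:del} to one response at step $j$. The coefficient of feature $j$ changes by $v_j/U^a_{jj}$, and $nv=-\tilde Z_T^T\rho_T+\tilde Z_T^T\tilde Z_Tv$. Coordinate $j$ of the last term has size at most
\[
b\sqrt{|T|}\cdot2\zeta\|\rho_T\|\le2\zeta b^2|T|\,\sigma^a\sqrt{w_j}.
\]
Moreover, $\sum_i\psi_j^a(D_i)=\sum_{i\in T}(\psi_j^a(D_i)-\psi_j^a(a_i))$. Hence, coordinatewise,
\[
F^a_j(D)=f_j^{a^\circ}+\frac{h^a_j}n\Big(\sum_{i\in T}\psi^a_j(D_i)+|T|\,\tilde O(\vartheta)\Big).
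\]
Subtract the same formula for $a'$, and use (a) and \eqref{eq:psi}. \hfill$\square$

\section{Gaussian Data Are Admissible}\label{app:C}

We prove Lemma~\ref{lem:util}. Each event below follows from Proposition~\ref{prop:g} and a union bound, and fails with probability $O(n^{-2})$. Put $\gamma':=\gamma/20$.

The matrix $Z$ is the Gram--Schmidt basis, scaled by $\sqrt n$, of an $n\times d$ standard Gaussian matrix $G$. On the event $\sigma_{\min}(G)\ge\sqrt n/2$ we have $\|Z_T\|\le2\|G_T\|$. A union bound over at most $n^{4m}$ sets gives (A1).

Consider one record. Let $z$ be its row of $Z$, and $r:=e_d$ its normalized residual. The matrix $Z/\sqrt n$ is a uniformly random orthonormal frame, and $nk\sigma^2/\sigma_0^2$ is chi-square with $(n-d)k$ degrees of freedom. So each of $z$ and $r$ is distributed as a standard Gaussian vector times a scalar, and that scalar is at most $1+\gamma'/4$ with high probability. Define
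\[
v_j:=\sum_{l>j}\tau\frac{w_l}{w_j}z_l^2 .
\]
The weights in this sum add up to $1-1/w_j$, and each is at most $\tau=\tilde O(1/P)$. Hence, for all records and all $j$,
\begin{gather*}
\|z\|_\infty,\|r\|_\infty\le b/2,\qquad\|z\|^2\le(1+\gamma')d,\\
\|r\|^2\le(1+\gamma')k+b^2/\gamma',\qquad v_j\le1-1/w_j+\gamma' .
\end{gather*}
Condition on such data. Under \eqref{eq:nbs},
\[
e_j=\frac r{\sqrt{w_j}}-\sum_{l>j}\sqrt{\tau w_l/w_j}\;z_l\,\xi_l .
\]
Its entries are Gaussian, with mean at most $b/2$ in size and variance $v_j\le2$. This gives (A2), which implies (A3) when $Q=b^4dk$.

Now let $Q=(1+\gamma)dk$ and $k\bar t\ge P$, where $\bar t:=\max\{1,t\}$. We have $\sum_jw_j^{-1/2}\le\min\{d,4/\tau\}\le4d/\bar t$. So $S:=\sum_jz_j^2\|e_j\|^2$ satisfies
\[
\E S=\sum_jz_j^2\Big(\frac{\|r\|^2}{w_j}+kv_j\Big)\le(1+4\gamma')dk+\frac{4b^4d}{\gamma'\bar t}.
\]
The function $\sqrt S$ is the norm of an affine function of $\xi$. Bounding row and column sums, its Lipschitz constant is at most $b^2\sqrt\tau\min\{d,4/\tau\}\le4b^2\sqrt{d/\bar t}$. Since $k\bar t\ge P$, Gaussian concentration gives $S\le(1+\gamma)dk$ for every record. This is (A3).

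Finally, each weight $\tau w_j$ in \eqref{eq:eta} is at most a fraction $\tau+1/d=\tilde O(1/P)$ of their sum $(1+\tau)^d-1$. Therefore
\[
\eta\le1+(1+\gamma)(e^{d\tau}-1)\le e^{(1+\gamma)d\tau}.
\]
This proves the lemma. \hfill$\square$

\section{Approximate Differential Privacy}

We prove Corollary~\ref{cor:dp}.

\emph{Part 1.} Only Lemma~\ref{lem:up} needs replacing. We use \cite[Prop.~3.11]{Nar}. It states that, for $\eps'\le1$ and $\delta\le1/2$, real variables $\Xi,\Xi'$ whose laws satisfy the $(\eps',\delta)$-DP inequality in both directions obey
\[
|\E\,\Xi-\E\,\Xi'|\le2\eps'\E|\Xi'|+2\sqrt{\delta\,\E(\Xi^2+\Xi'^2)} .
\]
Let $\Xi:=\Xi_i$. Let $\Xi'$ use the same $G_i$, but an output computed after resampling record $i$. Then $\E\,\Xi'=0$, $\E\,\Xi'^2\le k\lambda$ and $\E\,\Xi^2\le k\lambda p(p+2)$. Hence $\E\,\Xi_i\le4\eps'\sqrt{k\lambda}$.

With $t=s/16$ and $\alpha=1/4$, Lemma~\ref{lem:low} now gives $q\le\gamma/5+\sqrt{\lambda/t}<0.55$. As in the proof of Theorem~\ref{thm:conv}, some model has $\Pr(\ln\eta\le s/64)\le q+0.3\gamma<2/3$.

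\emph{Part 2.} Run the mechanism with $\eps:=\eps'^2/(2C\ln^2(1/\delta))$ and $Q=b^4dk$. Change the halting probability from $\pi$ to $1-(1-\pi)^r$, where $r:=\lceil\log_2(1/\delta)\rceil\le n$. On the event of Lemma~\ref{lem:util}, halting has probability at most $rd/n^3\le1/(2n)$, so the utility bound is unchanged.

Fix neighbors $D,D'$, and draw the transcript under $D$. With probability at least $1-\delta$, no step with $\pi>1/2$ is passed. With probability at least $1-\delta$, the sum of $r\pi$ over the passed steps is at most $\ln(1/\delta)$, because $(1-\pi)^re^{r\pi}\le1$. The values of $\pi$ under $D$ and $D'$ differ by a factor of at most $e^{6L/m}$. On these events the halting decisions therefore contribute $O(L\ln(1/\delta)/m)=O(\sqrt\eps\ln(1/\delta))$ to the log-likelihood ratio.

At a passed step with $\pi\le1/2$, both Gaussians are defined. Let $\ell_j$ be their log-likelihood ratio, and put
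\[
J_j:=\frac{\|\bar f_j(D)-\bar f_j(D')\|^2}{\tau\bar h_j(D')^2}+k\ln^2\frac{\bar h_j(D)}{\bar h_j(D')} .
\]
Applying \eqref{eq:scale} and \eqref{eq:shift} to both $D$ and $D'$ gives $\sum_jJ_j=O(\eps)$ on every transcript. Let $\theta:=\eps^{-1/2}\in[1,m]$. Since $18\theta b^2/n\le1/10$, the Gaussian integral gives
\[
\E[e^{\theta\ell_j}\mid\text{past}]\le e^{O(\theta^2J_j)}.
\]
The resulting supermartingale and Markov's inequality give $\sum_j\ell_j=O(\sqrt\eps\ln(1/\delta))$, except with probability $\delta$. The total privacy loss is thus at most $\eps'$, except with probability $3\delta$. Replacing $\delta$ by $\delta/3$ completes the proof. \hfill$\square$

\end{document}
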